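# Strategy-Proof Near-Stable Matching with Proportionality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Vohra (2019) showed that stable matchings exist once bounds on the proportion of each type of student at a school are relaxed slightly. They take preferences as known. We give a randomized mechanism that elicits them. It is strategy-proof for every realization of its lottery, always respects capacities, and always meets the proportions approximately. At every preference profile, with probability at least $1-\varepsilon$, its outcome is exactly stable after each constraint of a school enrolling $x$ students is shifted by at most $\sqrt{Qx}+Q$ seats. With $T$ disjoint types, lists of at most $L$ schools, and a fixed tolerance for the proportions in the remaining event, $Q$ is $T\sqrt L/\varepsilon$ times a polylogarithmic factor. The number of schools enters only through $L$ and logarithms. We also show that $\varepsilon$ cannot be zero, even with two schools and shifts proportional to the population. The mechanism is not claimed to run in polynomial time.

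**Keywords:** stable matching • diversity • strategy-proofness • complementarities

## 1. Introduction

School districts often state their diversity goals as percentages. A percentage, unlike a fixed quota, remains meaningful when a school's enrollment is unknown in advance. It also makes students complements, because the arrival of one student can allow a school to admit others. Stable matchings may then fail to exist. Nguyen and Vohra (2019) restore them by changing each proportion by the equivalent of about two seats.

A district that wishes to use this result must first learn the students' preferences. Without diversity constraints, deferred acceptance makes truthful reporting a dominant strategy (Dubins and Freedman 1981, Roth 1982). The algorithm of Nguyen and Vohra selects a fixed point and offers no such assurance. We ask whether truthful reporting, stability, and an ex post guarantee on proportions can be obtained together.

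They cannot be obtained with certainty. Suppose two schools must each draw a third of their students from each of two types. No strategy-proof mechanism, even a randomized one, is always stable. This remains true in arbitrarily large markets when every constraint may be missed by 5% of the student population (Theorem 3).

Our main result, Theorem 1, shows that a small probability of instability removes the obstacle in every finite market. Let there be $T$ types, and let each student find at most $L$ schools acceptable. Fix a tolerance $\tau$ and a probability $\varepsilon$. For some $Q=\tilde O(T\sqrt L/(\varepsilon\tau^3))$, where $\tilde O$ hides logarithmic factors, our mechanism has three properties.

- Truthful reporting is a dominant strategy, even for a student who has seen the lottery.
- Capacities always hold, and a school enrolling $x$ students always meets each proportionality constraint to within $\tau x+\sqrt{Qx}+Q$ seats.
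- With probability at least $1-\varepsilon$, the matching is stable at all schools simultaneously, with a slack of $\sqrt{Qx}+Q$ seats.

We make no assumption on priorities or on the distribution of preferences. The slack depends on realized enrollment, and it is a small share of enrollment once $x$ is large compared with $Q$. With boundedly many types and short lists, schools therefore need only be polylogarithmic in the size of the market. With unrestricted lists, they need to be large compared with roughly the square root of the number of schools.

These guarantees have a cost. Our slack is far larger than two seats and includes seats left empty. A school with capacity of order $Q$ or less may receive no students. In the event of probability $\varepsilon$, many students may go unassigned. We have not optimized logarithmic factors or running time.

### 1.1. Related Work

Earlier incentive results fall into three groups.

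**1.1.1. Quotas and Reserves.** Deferred acceptance remains strategy-proof under type-specific ceilings, reserves, and soft bounds (Abdulkadiroğlu and Sönmez 2003, Hafalir et al. 2013, Ehlers et al. 2014). These designs do not guarantee a type a minimum share of realized enrollment. For hard floors, Ehlers et al. show that strategy-proofness conflicts with fairness within types and a weak form of nonwastefulness. Theorem 3 is a counterpart for proportions that survives both randomization and slack of linear size.

**1.1.2. Large Markets.** Che et al. (2019) prove that stable matchings exist under complementarities when there is a continuum of workers. Azevedo and Budish (2019) obtain approximate incentives when the set of possible reports is fixed and the population grows. For combinatorial assignment, Nguyen et al. (2025) round the distribution of reports to a random grid, so that with high probability no agent can gain by lying. These are limit results. They do not cover a district that grows mainly by adding schools, where no two students need submit the same list.

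**1.1.3. Differential Privacy.** McSherry and Talwar (2007) observed that a rule that is insensitive to each report is approximately truthful. The closest work to ours is Kannan et al. (2015). They compute approximately stable, school-dominant matchings with approximate incentives when capacities are of order $\sqrt L$ times a polylogarithm. Their schools have no proportionality constraints, and their proof relies on cutoffs moving in one direction. For fixed relative error and fixed $T$, we need the same order of school size, allow complementarities, and obtain exact incentives. Their additive slack is smaller, as it has no term in $\sqrt x$. Private equilibrium computation has also been studied under gross substitutes (Hsu et al. 2016) and in games governed by a few aggregates (Cummings et al. 2015).

The following example shows why complementarities make incentives difficult.

**Example 1.** Two schools with ample capacity each require a third of their students to be of type $A$ and a third to be of type $B$. There are 300 students of each type. Type $A$ lists $h_1$ and then $h_2$, and type $B$ lists them in reverse. Sending everyone to $h_1$ is stable, and so is sending everyone to $h_2$. If all students of type $A$ delete $h_2$, only the first outcome remains stable. Type $B$ can force the second in the same way. A mechanism must switch between very different outcomes without rewarding the student who causes the switch.

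Our approach is to solve a *forecast* of the market, which is a weighted population of all possible reports. We compute stable cutoffs for the forecast and use the real reports only to test its predicted enrollments. When a test fails, we correct the forecast. The fixed point may depend on the forecast in any way, because one student has little influence on the distribution of the forecast.

The corrections follow private multiplicative weights (Hardt and Rothblum 2010, Hardt et al. 2012). We charge a student only for the corrections that involve her, as in Kaplan et al. (2021). Discarding students who exhaust their allowance would not work here, since they might all attend one school. The main new step is to promote these students to a separately tested level and to prove that each level receives at most half as many real students as the one before. To make incentives exact, we combine correlated sampling (Kleinberg and Tardos 2002) with a variant of the stable subsets of Kohli and Laskowski (2023); see also Linder et al. (2025).

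Section 2 gives the model and the main theorems, and Section 3 proves the impossibility result. Section 4 solves forecast markets. Section 5 constructs an accurate forecast and rounds its solution. Section 6 makes incentives exact. Section 7 treats general concave preferences over a school's composition, and Section 8 concludes.

## 2. Proportionality Constraints, Stability, and Incentives

There is a set $D$ of $n$ students and a set $H$ of $m$ schools. School $h$ has a capacity $k_h$ and a strict priority order $\succ_h$ on the students acceptable to it. It partitions these students into $T$ types, some possibly empty, and the partition may differ between schools. Type $t$ has bounds $0\le\alpha^h_t\le\beta^h_t\le1$, where $\sum_t\alpha^h_t\le1\le\sum_t\beta^h_t$. These data are public.

Student $d$ privately knows her *list* $R_d$, which ranks the schools she prefers to being unassigned. Lists have length at most $L$, where $1\le L\le m$. The case $L=m$ imposes no restriction. For a profile $R$ and $Z\subseteq D$, let $R\setminus Z$ be the profile obtained by emptying the lists of the students in $Z$.

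A matching $\mu$ assigns each student to at most one school. That school must be on her list and must find her acceptable. Let $n_h=|\mu(h)|$, and let $n_{ht}$ count the students of type $t$ in $\mu(h)$. The proportionality constraints are
$$\alpha^h_tn_h\le n_{ht}\le\beta^h_tn_h .$$
A student is *waitlisted* at $h$ if she is acceptable to $h$ and prefers it to her outcome. Let $W_h$ be the set of types that have a waitlisted student at $h$.

### 2.1. Bilateral Stability

Let $\Delta$ be a nonnegative, nondecreasing function, and put $E_h=\Delta(n_h)$. Type $t$ is *protected* at $h$ if $\alpha^h_t>0$ and $n_{ht}\le\alpha^h_tn_h+E_h$. It is *surplus* if $\beta^h_t<1$ and $n_{ht}\ge\beta^h_tn_h-E_h$.

**Definition 1 (Stability with Slack).** A matching is *stable within $\Delta$* if the following hold at every school $h$.

- **(S1)** $n_h\le k_h$, and $\alpha^h_tn_h-E_h\le n_{ht}\le\beta^h_tn_h+E_h$ for every $t$.
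- **(S2)** If $d$ is waitlisted, $d'\in\mu(h)$, and $d\succ_hd'$, then their types differ. Moreover, the type of $d$ is surplus or the type of $d'$ is protected.
- **(S3)** At least one of the following holds: (a) $n_h\ge k_h-E_h$; (b) some protected type lies outside $W_h$; (c) every type in $W_h$ is surplus and $\sum_{t\in W_h}\beta^h_t<1$.

Condition (c) holds when the waitlist is empty. For $\Delta=0$, (S3) says that a school with a waitlist has reached its effective capacity, and Definition 1 is the bilateral stability of Nguyen and Vohra (2019, Definition 10). Whatever the slack, capacities and priorities within a type are respected exactly. We mostly use
$$\Delta_Q(x)=\sqrt{Qx}+Q,\qquad\text{which satisfies}\qquad \Delta_Q(x)\le \tfrac12x+\tfrac32Q. \tag{1}$$

### 2.2. Coalitional Stability

Following Nguyen and Vohra, let a school choose a largest feasible subset of its applicants, breaking ties lexicographically by priority. A matching is *coalitionally stable* if each school $h$ chooses $\mu(h)$ from $\mu(h)$ together with its waitlist. To *shift* a constraint is to add a constant to its right-hand side.

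**Proposition 1.** *A matching that is stable within $\Delta$ is coalitionally stable after each constraint of each school $h$ is shifted by at most $\Delta(n_h)$. No capacity is raised.*

**Proof.** Shift the lower bounds of protected types and the upper bounds of surplus types so that they bind at $\mu(h)$. In case (a), also lower the capacity to $n_h$. Each shift is at most $E_h$, and $\mu(h)$ satisfies all the resulting constraints.

Let $S$ be a feasible set of admitted and waitlisted students, and put $j=|S|-n_h$. Suppose $j>0$. In case (a), $S$ exceeds the capacity. In case (b), $S$ needs more students of a type that has no waitlist. In case (c), only types in $W_h$ can grow, and together they grow by at most $j\sum_{t\in W_h}\beta^h_t<j$. Hence $j\le0$.

If $j=0$, no protected type shrinks and no surplus type grows. Pair the entering students with the leaving ones, within types as far as possible. In each remaining pair, the entering type is not surplus and the leaving type is not protected. By (S2), the leaving student has the higher priority in every pair. Thus $h$ chooses $\mu(h)$. ∎

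### 2.3. Mechanisms

A mechanism maps a profile and the outcome of a lottery to a matching. It is *strategy-proof* if, for every lottery outcome and all reports of the others, no student gains by misreporting. It is *$\varepsilon$-truthful* if, for every $j$ and all reports of the others, no misreport raises by more than $\varepsilon$ a student's probability of obtaining one of the first $j$ schools on her true list. A strategy-proof mechanism is $0$-truthful.

All constants hidden by $O(\cdot)$ are absolute.

**Theorem 1.** *Let $\varepsilon,\tau\in(0,1/2]$. Every market has a mechanism with the following properties, where*
$$Q=O\!\left(\frac{T\sqrt L}{\varepsilon\tau^3}\,\ln^7\frac{nmT}{\varepsilon\tau}\right).$$

1. *It is strategy-proof.*
2. *Every outcome satisfies (S1) with $E_h=\tau n_h+\Delta_Q(n_h)$.*
3. *At every profile, the outcome is stable within $\Delta_Q$ with probability at least $1-\varepsilon$.*

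The approximation can instead be placed on the incentives.

**Theorem 2.** *Let $\varepsilon\in(0,1/2]$. Every market has an $\varepsilon$-truthful mechanism all of whose outcomes are stable within $\Delta_Q$, where*
$$Q=O\!\left(\frac{T\sqrt L}{\varepsilon}\,\ln^4\frac{nmT}{\varepsilon}\right).$$

## 3. Limits of Strategy-Proof Mechanisms

We first show that one of these two approximations is needed. Fix $\alpha\in(0,1/2)$. Consider $g$ students of type $A$, $g$ students of type $B$, and two schools of capacity $3g$. Both schools find everyone acceptable and set the lower bound $\alpha$ and the upper bound $1$ for each type. Priorities are arbitrary, and $L=2$.

**Theorem 3.** *In this market, suppose $\Delta(2g)<\alpha(1-2\alpha)g$. If a mechanism is $\varepsilon$-truthful and, at every profile, is stable within $\Delta$ with probability at least $1-\delta$, then*
$$\varepsilon+\delta\ge\frac1{2g+1}.$$

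**Proof.** Put $E=\Delta(2g)$. In this proof, "stable" means stable within $\Delta$.

*Claim.* Suppose every student of type $A$ ranks $h_1$ first and every student of type $B$ lists both schools. If a stable matching has no student of type $A$ at $h_2$, then all students of type $A$ are at $h_1$.

By (S1), $h_2$ enrolls at most $E/\alpha$ students. Suppose a student of type $A$ is waitlisted at $h_1$. Alternatives (a) and (c) of (S3) fail there, so type $B$ is protected and has no waitlist. Then $h_1$ enrolls at least $g-E/\alpha$ students of type $B$, and protection gives
$$(1-\alpha)(g-E/\alpha)\le\alpha g+E .$$
This rearranges to $\alpha(1-2\alpha)g\le E$, a contradiction. The claim follows.

Label the students of type $A$ as $a_1,\dots,a_g$ in increasing priority at $h_1$. Let $R^0$ be the profile in which type $A$ lists $(h_1,h_2)$ and type $B$ lists $(h_2,h_1)$. Obtain $R^j$ from it by letting $a_1,\dots,a_j$ list only $h_1$. For $j<g$, let $p_j$ be the probability that $a_{j+1}$ receives $h_1$ at $R^j$. Put $p_g=1$.

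Consider a stable matching at $R^j$, where $1\le j<g$, that places $a_{j+1}$ at $h_1$. By (S2), it also places $a_{j+2},\dots,a_g$ there. No student of type $A$ is then at $h_2$, so the claim puts $a_j$ at $h_1$. At $R^g$, the claim applies to every stable matching. Thus, for $1\le j\le g$, student $a_j$ receives $h_1$ at $R^j$ with probability at least $p_j-\delta$.

Student $a_j$ can turn $R^{j-1}$ into $R^j$ by misreporting. Hence $p_{j-1}\ge p_j-\delta-\varepsilon$, and so $p_0\ge1-g(\varepsilon+\delta)$. By symmetry, the same bound holds at $R^0$ for the probability that $h_2$ admits its lowest-priority student of type $B$.

These two events cannot both occur in a stable matching. By (S2), the types would be completely separated, which violates (S1) because $E<\alpha g$. Therefore $2g(\varepsilon+\delta)+\delta\ge1$. ∎

**Remark 1.** For $\alpha=1/3$, the theorem applies to any slack below $g/9$, which is more than 5% of the population. In particular, it applies to $\Delta_Q$ when $g\ge200Q$. Taking $g=\lfloor1/(3\varepsilon)\rfloor$ for small $\varepsilon$ shows that $Q=\Omega(1/\varepsilon)$ is necessary. The dependence of $Q$ on $\varepsilon$ in Theorems 1 and 2 is therefore optimal up to logarithmic factors.

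## 4. Fractional Stable Matching

Let $V$ be the set of pairs $v=(d,x)$, where $d$ is a student and $x$ is a nonempty list. Then $N=|V|\le n(m+1)^L$. A profile $R$ corresponds to the set $S(R)=\{(d,R_d):R_d\text{ is nonempty}\}$. A *forecast* is a vector $w\in(0,\infty)^V$. The weights belonging to one student need not sum to one.

An *offer matrix* is a matrix $o\in[0,1]^{D\times H}$ with $o_{dh}=0$ whenever $d$ is unacceptable to $h$. Suppose offers are made independently with these probabilities, and each student takes her best listed offer. For $v=(d,x)$, put
$$u_{ht,v}=o_{dh}\prod_{h'\text{ above }h\text{ in }x}(1-o_{dh'}) \tag{2}$$
if $h$ is on $x$ and $d$ has type $t$ at $h$. Otherwise put $u_{ht,v}=0$. This is the probability that $v$ enrolls at $h$ as type $t$, so $\sum_{h,t}u_{ht,v}\le1$. The predicted enrollments are
$$y_{ht}=\sum_vw_vu_{ht,v},\qquad y_h=\sum_ty_{ht}.$$

The next lemma is a weighted, cutoff version of the fractional existence result of Nguyen and Vohra. It is also close to the continuum existence theorem of Che et al. (2019). We prove the form that we need.

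**Lemma 1.** *For every forecast and all real capacities $k'_h\ge0$, there is an offer matrix with the following properties at every school $h$. Here $W^\circ_h$ is the set of types containing an acceptable student $d$ with $o_{dh}<1$.*

- **(F1)** *$y_h\le k'_h$, and $\alpha^h_ty_h\le y_{ht}\le\beta^h_ty_h$ for every $t$. If $y_h=0$, then $h$ makes no offers.*
- **(F2)** *If $d\succ_hd'$, $o_{dh}<1$, and $o_{d'h}>0$, then their types $t,t'$ differ. Moreover, either $\beta^h_t<1$ and $y_{ht}=\beta^h_ty_h$, or $\alpha^h_{t'}>0$ and $y_{ht'}=\alpha^h_{t'}y_h$.*
- **(F3)** *At least one of the following holds: (a) $y_h=k'_h$; (b) some $t\notin W^\circ_h$ has $\alpha^h_t>0$ and $y_{ht}=\alpha^h_ty_h$; (c) $y_{ht}=\beta^h_ty_h$ for all $t\in W^\circ_h$, and $\sum_{t\in W^\circ_h}\beta^h_t<1$.*

**Proof.** Let $\rho_h(d)$ be the rank of an acceptable student $d$ at $h$, with rank 1 the highest. Cutoffs $p_{ht}\in[0,n]$ define the offers
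$$o_{dh}=\min\{1,\max\{0,\,p_{ht}-\rho_h(d)+1\}\}\qquad\text{for $d$ of type $t$}.$$
We also use an auxiliary cutoff $c_h\in[0,n]$ for each school.

Fix $h$ and drop it from the notation. Let $Y_t(x)$ be the predicted enrollment of type $t$ when $p_t$ is replaced by $x$. It is a linear combination of the offers to type $t$, with coefficients that depend continuously on the other schools' cutoffs. Every coefficient is positive, because the list containing only $h$ has positive weight for each student.

Put $a_t=Y_t(n)$, and write $\beta(U)=\sum_{t\in U}\beta_t$ for a set $U$ of types. Define
$$z=\min\left\{k',\ \min_{t:\alpha_t>0}\frac{a_t}{\alpha_t},\ \min_{U:\beta(U)<1}\frac{\sum_{t\notin U}a_t}{1-\beta(U)}\right\},\qquad y^*_t=\operatorname{median}\{\alpha_tz,\ Y_t(c),\ \beta_tz\}.$$
These quantities are continuous in the cutoffs, and $0\le y^*_t\le a_t$. At $c=0$ we have $\sum_ty^*_t=\sum_t\alpha_tz\le z$. At $c=n$ we have
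$$\sum_ty^*_t=\sum_t\min\{a_t,\beta_tz\}=\min_U\Big(\beta(U)z+\sum_{t\notin U}a_t\Big)\ge z .$$

At all schools simultaneously, add $y^*_t-Y_t(p_t)$ to $p_t$, add $z-\sum_ty^*_t$ to $c$, and project each coordinate onto $[0,n]$. By Brouwer's theorem, this map has a fixed point. Each increment is nonnegative when its coordinate is $0$ and nonpositive when it is $n$. All increments therefore vanish at the fixed point, so $y_t=y^*_t$ and $y=z$. Together with the positivity of the coefficients, this gives (F1).

Under the hypotheses of (F2), $p_t<\rho(d)\le\rho(d')-1<p_{t'}$, so $t\ne t'$. Also $y_{t'}>0$. If $c\ge\rho(d)$, then $Y_t(c)>Y_t(p_t)=y^*_t$. This forces $y_t=\beta_tz$, and $\beta_t<1$ because $y_{t'}>0$. If $c<\rho(d)$, then $Y_{t'}(c)<y^*_{t'}$. This forces $y_{t'}=\alpha_{t'}z$, and hence $\alpha_{t'}>0$.

For (F3), observe that $y_t=a_t$ implies $t\notin W^\circ$. Consider which term attains the minimum defining $z$. The first gives (a). If $z=a_t/\alpha_t$, then $\alpha_tz\le y_t\le a_t$ holds with equality, which gives (b). Otherwise $z=\beta(U)z+\sum_{t\notin U}a_t$ for some $U$ with $\beta(U)<1$. Since $z=\sum_ty_t$, we must have $y_t=\beta_tz$ on $U$ and $y_t=a_t$ outside $U$. Thus $W^\circ\subseteq U$, which gives (c). ∎

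## 5. Algorithm

We now seek a forecast that correctly predicts enrollments *at the offers it generates*. Its distribution must depend very little on any one student.

Two distributions $P,P'$ are *$(\gamma,\delta)$-close* if $P(\mathcal E)\le e^\gamma P'(\mathcal E)+\delta$ and $P'(\mathcal E)\le e^\gamma P(\mathcal E)+\delta$ for every event $\mathcal E$. This is the relation used in differential privacy. It is preserved when the same random map is applied to both distributions. We use two further standard facts.

**Observation 1.** If $\gamma\le1$ and each of two $(\gamma,\zeta)$-close distributions is changed by at most $\zeta$ in total variation, then the results are $(\gamma,5\zeta)$-close.

**Observation 2 (Bernstein's Inequality).** A sum of independent 0–1 variables with mean $x$ differs from $x$ by more than $\sqrt{2Ax}+A$ with probability at most $2e^{-A}$.

### 5.1. Finding a Forecast

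The next theorem makes no reference to matching. Let $V$ be any set of $N$ elements, and put $\Lambda=1+\ln N$. A *rule* assigns to each $w\in(0,\infty)^V$ a nonnegative matrix $u^w$ with $M$ rows, columns indexed by $V$, and column sums at most one. No continuity is assumed. Call $w$ *$K$-accurate* for $S\subseteq V$ if, for every row $i$,
$$\Big|\sum_{v\in S}u^w_{iv}-y_i\Big|\le\Delta_K(y_i),\qquad\text{where } y_i=\sum_{v\in V}w_vu^w_{iv}.$$

**Theorem 4.** *Let $\gamma\in(0,1]$ and $\delta\in(0,1/2]$. There is a number*
$$K=O\big(\gamma^{-1}\sqrt\Lambda\,\ln^{3/2}(2n)\,\ln^2(Mn\Lambda/\delta)\big)$$
*such that every rule admits finitely supported distributions $P_S$ on forecasts, one for each $S\subseteq V$ with $|S|\le n$, with the following properties.*

1. *Every forecast in the support of $P_S$ is $K$-accurate for $S$.*
2. *$P_S$ and $P_{S'}$ are $(\gamma,\delta)$-close whenever $S'$ is obtained from $S$ by removing one element.*

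Set
$$J=\lfloor\log_2n\rfloor+1,\qquad B=6\Lambda,\qquad I=\lfloor J+2n\Lambda\rfloor+1,\qquad \zeta=\delta/5,\qquad\Gamma=\ln(1/\zeta),$$
$$\sigma=\frac{\gamma}{8\Gamma},\qquad\kappa=\frac{\sigma}{\sqrt{J(B+1)}},\qquad G=\frac1\kappa\ln\frac{(2MJ+1)I}{\zeta},\qquad K=16GJ .$$
Then $G\ge1$, and $K$ has the stated order.

Every $v\in V$, whether or not it belongs to $S$, carries a weight $w_v$, a *level* in $\{0,\dots,J\}$, and a *counter*. These start at $1/N$, $0$, and $0$. The algorithm performs at most $I$ rounds of the following steps.

1. Let $u=u^w$. For each row $i$ and level $\ell<J$, compute
$$X_{i\ell}=\sum_{v\in S\text{ at level }\ell}u_{iv},\qquad Y_{i\ell}=\sum_{v\text{ at level }\ell}w_vu_{iv},\qquad\eta_{i\ell}=\sqrt{\frac{G}{Y_{i\ell}+G}} .$$
2. For $s\in\{-1,1\}$, give the action $(i,\ell,s)$ the score $s\eta_{i\ell}(X_{i\ell}-Y_{i\ell})$. Give the action *stop* the score $3G$. Choose an action with probability proportional to $\exp(\kappa\cdot\text{score})$. If it is *stop*, terminate.
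3. If the action is $(i,\ell,s)$, then for every $v$ at level $\ell$, multiply $w_v$ by $\exp(s\eta_{i\ell}u_{iv})$ and add the *charge* $\eta_{i\ell}^2u_{iv}$ to its counter.
4. Move each element whose counter is at least $B$ up one level. Reset its counter to $0$ and its weight to $1/N$.

If the final $w$ is $K$-accurate for $S$, output it. Otherwise output the *fallback* $w_v=\mathbf 1[v\in S]+1/N$. The fallback has error at most one in every row, so property 1 always holds. To prove property 2, we show that the fallback is rare and that the sequence of actions depends little on any one element.

### 5.2. Accuracy

Call a round *bad* if it chooses an update with score below $2G$, or if it stops while some update has score above $4G$. Given any history, these events have probability at most $2MJe^{-\kappa G}$ and $e^{-\kappa G}$, respectively. With probability at least $1-\zeta$, therefore, no round is bad. Consider such a run.

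For each level $\ell<J$, define the potential
$$\Phi_\ell=\sum_{v\notin S\text{ at level }\ell}w_v+\sum_{v\in S\text{ at level }\ell}(w_v-1-\ln w_v).$$
Every term is nonnegative.

Suppose $(i,\ell,s)$ is chosen with score $\psi\ge2G$, and omit the subscripts. We use $e^x\le1+x+x^2$ for $|x|\le1$, together with $u_{iv}^2\le u_{iv}$ and $\eta^2Y\le G$. Step 3 changes $\Phi_\ell$ by at most
$$s\eta Y+\eta^2Y-s\eta X\le G-\psi\le-\psi/2 .$$
The total charge to members of $S$ in this round is
$$\eta^2X\le\eta^2Y+\eta^2|X-Y|\le G+\psi\le3\psi/2 .$$
Thus the charge to $S$ is at most three times the decrease in the potential.

Let $S_\ell$ be the set of members of $S$ that ever reach level $\ell$. A departure from level $\ell$ cannot raise $\Phi_\ell$. An arrival, including the initial placement at level 0, adds at most $\ln N$ for a member of $S$ and $1/N$ for any other element. Arrivals therefore add at most $1+|S_\ell|\ln N$ in total.

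Each member of $S_{\ell+1}$ was charged at least $B$ at level $\ell$. If $S_\ell$ is nonempty, it follows that
$$B|S_{\ell+1}|\le3(1+|S_\ell|\ln N)\le3\Lambda|S_\ell|.$$
If $S_\ell$ is empty, so is $S_{\ell+1}$. In both cases,
$$|S_{\ell+1}|\le|S_\ell|/2. \tag{3}$$

By (3), no member of $S$ reaches level $J$. Also, arrivals add at most $J+2n\ln N<I$ to all the potentials together. Each update removes at least $G\ge1$, so the run chooses *stop* within $I$ rounds.

When it stops, $|X_{i\ell}-Y_{i\ell}|\le4\sqrt{GY_{i\ell}}+4G$ for every $i$ and $\ell<J$. The elements at level $J$ have total weight at most one. Summing over levels and applying the Cauchy–Schwarz inequality, the error in row $i$ is at most
$$4\sqrt{GJy_i}+4GJ+1\le\Delta_K(y_i).$$
Hence the fallback is used with probability at most $\zeta$.

### 5.3. The Influence of One Report

Let $P$ and $P'$ be the distributions of the sequence of actions for two sets that differ only in the element $v$, taken in either order. The previous actions determine all weights, levels, and counters, without reference to $S$. Given the same history, the distributions of the action in round $j$ therefore satisfy
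$$P_j(a)\propto P'_j(a)e^{\xi_j(a)}.$$
Here $\xi_j(a)=\pm\kappa\eta_{i\ell}u_{iv}$ if $a=(i,\ell,s)$ and $v$ is at level $\ell$, and $\xi_j(a)=0$ otherwise.

Write $\xi_j$ for the value at the chosen action, with $\xi_j=0$ after termination. Each charge is at most one, so $v$ is charged at most $J(B+1)$ in total on *every* run, including those with bad rounds. Hence
$$\sum_j\xi_j^2\le\kappa^2J(B+1)=\sigma^2 .$$
Put $x_j=(\xi_j-\xi_j^2)/(4\sigma)$. Then $|x_j|\le1/2$ and $\sum_jx_j^2\le1/4$.

Let $\mathbb E_j$ denote expectation under $P$ given the history before round $j$. For the chosen action $a_j$,
$$\ln\frac{P_j(a_j)}{P'_j(a_j)}=\xi_j+\ln\mathbb E_je^{-\xi_j}\le\xi_j-\mathbb E_j(\xi_j-\xi_j^2)=\xi_j^2+4\sigma(x_j-\mathbb E_jx_j).$$
Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we have $\mathbb E_j\exp(x_j-x_j^2-\mathbb E_jx_j)\le1$. The product of these variables over all rounds therefore has expectation at most one. By Markov's inequality, with $P$-probability at least $1-\zeta$,
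$$\sum_j(x_j-\mathbb E_jx_j)\le\Gamma+\tfrac14 .$$
On this event, the log-likelihood ratio of the whole sequence is at most $\sigma^2+4\sigma\Gamma+\sigma\le\gamma$.

The argument applies in both orders, so $P$ and $P'$ are $(\gamma,\zeta)$-close. So are the distributions of the final weights. The fallback changes each by at most $\zeta$ in total variation, and Observation 1 completes the proof of Theorem 4. ∎

### 5.4. Rounding

A 0–1 offer matrix and a profile *induce* the matching in which each student takes her best listed offer.

**Lemma 2.** *Let $\gamma\in(0,1]$ and $0<\delta\le1/(2nmT)$. There are distributions $\pi_R$ on 0–1 offer matrices, one for each profile $R$, and a number*
$$Q_0=O\big(\gamma^{-1}T\sqrt L\,\ln^2(2nm)\,\ln^2(1/\delta)\big)$$
*with the following properties.*

1. *Every matrix in the support of $\pi_R$ induces at $R$ a matching that is stable within $\Delta_{Q_0}$. Schools of capacity zero make no offers.*
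2. *$\pi_R$ and $\pi_{R\setminus\{d\}}$ are $(\gamma,\delta)$-close for all $R$ and $d$.*

**Proof.** Take $K$ from Theorem 4 with $M=mT$ and with $\delta/5$ in place of $\delta$. Here $\Lambda=O(L\ln(2nm))$, and $K$ does not depend on the rule. Put
$$Q_1=16TK,\qquad Q_0=49Q_1,\qquad k'_h=\max\{0,\ k_h-\Delta_{Q_1}(k_h)\}.$$
For each forecast, fix an offer matrix given by Lemma 1 with the capacities $k'_h$. Equation (2) then defines a rule whose rows are the pairs $(h,t)$.

Draw $w$ from $P_{S(R)}$, and make the offers independently with the corresponding probabilities. Given $w$, the enrollment $n_{ht}$ is a sum of independent 0–1 variables with mean $X_{ht}=\sum_{v\in S(R)}u_{ht,v}$. Put $A=\ln(10mT/\delta)$, and note that $A\le K$. By Observation 2, with probability at least $1-\delta/5$,
$$|n_{ht}-X_{ht}|\le\sqrt{2AX_{ht}}+A\qquad\text{for all }h,t .$$
For each $w$, condition the offers on this event, and let $\pi_R$ be the resulting distribution. Property 2 follows from Theorem 4 and Observation 1.

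Accuracy and (1) give $X_{ht}\le\frac32(y_{ht}+K)$, and hence $|n_{ht}-y_{ht}|\le4\Delta_K(y_{ht})$. Summing over types,
$$\sum_t|n_{ht}-y_{ht}|\le\Delta_{Q_1}(y_h)\le3\Delta_{Q_1}(n_h). \tag{4}$$
The second inequality holds because the first, together with (1), implies $y_h\le2n_h+3Q_1$.

If $k'_h>0$, then $n_h\le k'_h+\Delta_{Q_1}(k_h)=k_h$. If $k'_h=0$, the school makes no offers. Thus capacities hold.

If $y_h=k'_h$, then $k_h\le y_h+\Delta_{Q_1}(k_h)$. By (1), this gives $k_h\le4n_h+9Q_1$, and so
$$k_h-n_h\le\Delta_{Q_1}(k_h)+\Delta_{Q_1}(y_h)\le7\Delta_{Q_1}(n_h)\le\Delta_{Q_0}(n_h).$$
Thus (F3)(a) implies (S3)(a).

For every $\theta\in[0,1]$, the numbers $n_{ht}-\theta n_h$ and $y_{ht}-\theta y_h$ differ by at most the left side of (4). Hence (F1) gives (S1). For the same reason, a positive lower bound that binds in the forecast makes its type protected, and a binding upper bound below one makes its type surplus.

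Finally, a waitlisted student received no offer, so her fractional offer was below one. In particular, $W_h\subseteq W^\circ_h$. An admitted student had a positive fractional offer. Therefore (F2) gives (S2), and cases (b) and (c) of (F3) give those of (S3). ∎

**Proof of Theorem 2.** Apply Lemma 2 with $\gamma=\varepsilon/4$ and $\delta=\varepsilon/(4nmT)$. Draw offers from $\pi_R$ and output the induced matching. Suppose $R'$ differs from $R$ only in the list of $d$. Both $\pi_R$ and $\pi_{R'}$ are within $\gamma+\delta$ of $\pi_{R\setminus\{d\}}$ in total variation, so they are within $\varepsilon$ of each other. Under any report, $d$ obtains one of her first $j$ schools only if one of them makes her an offer. Under the truthful report, such an offer is also sufficient. ∎

## 6. Exact Strategy-Proofness

Under Theorem 2, a student still has a small influence on her own offers. We remove it by computing her offers from profiles in which she is absent. The difficulty is that different students must receive offers from the same matrix. In addition, when some students have to be left out, they must be left out evenly across types.

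### 6.1. The Mechanism

Put
$$r=\lceil4\tau^{-1}\ln n\rceil+1,\qquad F=(n+1)^{2r},\qquad A=\ln\frac{8FmT(r+2)}{\varepsilon}.$$
Define $q_0=1$, $q_j=(1-\tau/4)^{j-1}$ for $1\le j\le r$, and $q_{r+1}=0$. Since $q_r\le1/n$,
$$0\le q_j-q_{j+1}\le\tau q_j/4+1/n\qquad(0\le j\le r). \tag{5}$$
Apply Lemma 2 with the capacities $\max\{0,k_h-r\}$ and with
$$\gamma=\frac{\varepsilon}{16r},\qquad\delta=\frac{\varepsilon}{32rFmT}.$$

The lottery has two independent parts. The first is an infinite sequence of independent pairs $(o^j,\theta_j)$, each uniform on the product of the set of 0–1 offer matrices with $[0,1]$. Let $o(R)$ be the first $o^j$ with $\theta_j<\pi_R(o^j)$. We discard the null set of sequences for which this is undefined at some profile. The second part gives each student an independent number $U_d$, uniform on $(0,1]$.

Let $\nu$ be the matching induced by $o(R)$ at $R$, with enrollments $\nu_{ht}$. Call $R$ *balanced* if, for all $h$, $t$, and $0\le j\le r+1$,
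$$\Big|\#\{d\in\nu(h)\text{ of type }t:U_d\le q_j\}-q_j\nu_{ht}\Big|\le\sqrt{2Aq_j\nu_{ht}}+A. \tag{6}$$
Put $f(R)=o(R)$ if $R$ is balanced, and $f(R)=\bot$ otherwise. Once the lottery is fixed, $f$ is a deterministic function of the profile.

**Definition 2 (Quiet Set).** A set $Z\subseteq D$ is *quiet* at $R$ if $|Z|\le r$ and
$$f(R\setminus Z')=f(R\setminus Z)\ne\bot\qquad\text{for every }Z'\supseteq Z\text{ with }|Z'|\le2r .$$

Taking $Z'$ to be the union of two quiet sets shows that all quiet sets give the same matrix $o^*=f(R\setminus Z)$. Moreover, a superset of a quiet set is quiet if its size is at most $r$.

Let $z_d$ be the least size of a quiet set containing $d$, and put $z_d=r+1$ if there is none. The mechanism *serves* $d$ if $U_d\le q_{z_d}$. A served student takes her best listed offer in $o^*$, if she has one. All other students are unassigned.

### 6.2. Proof of Theorem 1

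Put $Q_2=\max\{Q_0,\,2AT+r+1\}$ and $Q=49Q_2$. With $\lambda=\ln(nmT/(\varepsilon\tau))$, we have $r=O(\lambda/\tau)$, and both $A$ and $\ln(1/\delta)$ are $O(r\lambda)$. Hence $Q=O(T\sqrt L\,r^3\lambda^4/\varepsilon)$, which is the stated order.

**Incentives.** Fix the lottery. Whether a set containing $d$ is quiet depends only on profiles in which the list of $d$ is empty. The same is true of the matrix that such a set gives. Her report therefore affects neither whether she is served nor the offers she receives when served. A truthful report selects her best offer.

**Feasibility.** If no set is quiet, the matching is empty and (S1) holds. Otherwise let $Z$ be a quiet set of least size $z$. Then $z\le z_d\le z+1$ for every $d$. Let $\nu$ be the matching induced by $o^*$ at $R\setminus Z$, with enrollments $\nu_h$ and $\nu_{ht}$. It satisfies (6), and it is stable within $\Delta_{Q_0}$ for the reduced capacities.

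Every student assigned to $h$ belongs to $\nu(h)\cup Z$. If $k_h>r$, this gives $n_h\le k_h$. If $k_h\le r$, the school makes no offers.

Put $x=q_z\nu_h$. Among the members of $\nu(h)$, all those with $U_d\le q_{z+1}$ are served, and none with $U_d>q_z$ is served. By (5), (6), and the Cauchy–Schwarz inequality,
$$\sum_t|n_{ht}-q_z\nu_{ht}|\le\frac{\tau x}4+1+\sqrt{2ATx}+AT+r\le\frac{\tau x}4+\Delta_{Q_2}(x). \tag{7}$$
Together with (1) and $\tau\le1/2$, this gives $x\le\frac83n_h+4Q_2$.

The proportionality constraints are homogeneous. The vector $(q_z\nu_{ht})_t$ therefore violates each of them by at most $q_z\Delta_{Q_0}(\nu_h)\le\Delta_{Q_2}(x)$. By (7), the actual enrollments violate each of them by at most
$$\frac{\tau x}4+2\Delta_{Q_2}(x)\le\tau n_h+7\Delta_{Q_2}(n_h)\le\tau n_h+\Delta_Q(n_h).$$

**Stability.** Suppose the empty set is quiet. Then $z_d=1$ for every $d$, so everyone is served, and the outcome is the matching induced by $o(R)$ at $R$. For the original capacities, it is stable within $\Delta_{Q_0}+r\le\Delta_Q$. It remains to show that the empty set is quiet with probability at least $1-\varepsilon$.

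There are at most $F$ sets $Z$ with $|Z|\le2r$. For each of them, apply property 2 of Lemma 2 once for each member. This shows that $\pi_R$ and $\pi_{R\setminus Z}$ are $(2r\gamma,\,2re^{2r\gamma}\delta)$-close, and hence $(\varepsilon/8,\,\varepsilon/(8F))$-close. Consequently, each of the sums
$$\sum_o\big(\pi_{R\setminus Z}(o)-e^{\varepsilon/8}\pi_R(o)\big)_+\qquad\text{and}\qquad\sum_o\big(e^{-\varepsilon/8}\pi_R(o)-\pi_{R\setminus Z}(o)\big)_+$$
is at most $\varepsilon/(8F)$. Summing over these sets $Z$ gives
$$\sum_o\max_Z\pi_{R\setminus Z}(o)\le e^{\varepsilon/8}+\frac\varepsilon8\le1+\frac{3\varepsilon}8,\qquad\sum_o\min_Z\pi_{R\setminus Z}(o)\ge e^{-\varepsilon/8}-\frac\varepsilon8\ge1-\frac\varepsilon4 .$$

Consider the first pair in the lottery with $\theta_j<\max_Z\pi_{R\setminus Z}(o^j)$. If it also has $\theta_j<\min_Z\pi_{R\setminus Z}(o^j)$, then all the matrices $o(R\setminus Z)$ coincide. The probability of this event is the ratio of the last two sums, which is at least $1-5\varepsilon/8$.

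The numbers $U_d$ are independent of these matrices. By Observation 2, the probability that some $R\setminus Z$ is unbalanced is at most $2FmT(r+2)e^{-A}=\varepsilon/4$. The empty set is therefore quiet with probability at least $1-7\varepsilon/8$. ∎

## 7. Other Preferences over Composition

The method extends beyond proportions. Suppose that, in place of its proportionality constraints, school $h$ has a compact convex set $C_h\subseteq\mathbb R^T_+$ of allowed compositions, with $0\in C_h$. Suppose it also has a continuous concave objective $\phi_h$ on $C_h$, and that its priorities matter only within a type. This covers budgets, concave diversity objectives, and other complementarities between types.

**Definition 3.** A matching that respects capacities is *composition-stable within $\Delta$* if two conditions hold at every school $h$.

1. No waitlisted student outranks an admitted student of her own type.
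2. There are $k'\in[k_h-\Delta(k_h),k_h]$ and $y\in C_h$ such that $\sum_t|n_{ht}-y_t|\le\Delta(n_h)$ and $y$ maximizes $\phi_h$ over
$$\Big\{y'\in C_h:\ \sum_ty'_t\le k',\ \ y'_t\le y_t\text{ for all }t\notin W_h\Big\}.$$

In words, the school's composition is close to one that it would keep, at a slightly reduced capacity, even if every waitlisted type were in unlimited supply.

**Theorem 5.** *Let $\varepsilon\in(0,1/2]$, and let $Q$ be as in Theorem 1 with $\tau=1/2$. Every such market has a strategy-proof mechanism that always respects capacities and, at every profile, is composition-stable within $\Delta_Q$ with probability at least $1-\varepsilon$.*

**Proof.** We replace Lemma 1 and keep its notation. Given cutoffs $p$, let $\mathcal M_h(p)$ be the set of maximizers of $\phi_h$ over
$$\Big\{y'\in C_h:\ \sum_ty'_t\le k'_h,\ \ y'_t\le a_t(p)\text{ for all }t\Big\}.$$
This set is nonempty, compact, and convex, and its graph is closed. Each $a_t$ is either identically zero or everywhere positive. A point that is feasible at $p$ can therefore be scaled slightly toward zero to become feasible at nearby cutoffs. So the set varies continuously, and $\mathcal M_h$ has a closed graph and nonempty convex values.

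Apply Kakutani's theorem to pairs $(p,y^*)$ with $y^*\in\prod_hC_h$. Send $p$ to the projection of $p+y^*-y(p)$ onto the cutoff box, and send $y^*$ to $\prod_h\mathcal M_h(p)$. The boundary argument of Lemma 1 gives $y(p)=y^*$ at a fixed point.

By concavity, $y$ remains optimal when the constraints with $y_t<a_t$ are dropped. A type with $y_t=a_t$ receives all its offers with certainty, so it has no waitlist after rounding. Hence $y$ has the optimality property in Definition 3. Condition 1 holds because offers are given by cutoffs.

The proofs of (4), of property 2 of Lemma 2, and of the capacity bounds do not use proportions. Neither do the arguments in Section 6 for incentives and for the probability that the empty set is quiet. On that event, (4) gives the required distance from $y$, and $k'_h\ge k_h-r-\Delta_{Q_1}(k_h)\ge k_h-\Delta_Q(k_h)$. ∎

## 8. Conclusion

Under proportionality constraints, a strategy-proof mechanism cannot always be stable, even with slack proportional to the population. It can be nearly stable with high probability while always respecting capacities and approximate proportions. The slack grows with the square root of a school's own enrollment. For a fixed list length and number of types, it grows only polylogarithmically with the rest of the market.

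Theorem 3 shows that the dependence of $Q$ on the failure probability is essentially tight. We do not know whether the term $\sqrt{Qn_h}$ or the factor $\sqrt L$ is necessary.
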